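\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Sig}{\Sigma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\LARGE\bfseries How Much Variance Can Standardisation Concentrate?}\\[8pt]
{\Large\bfseries Sharp Bounds on Correlation Eigenvalues\\ from Covariance Eigenvalues}\\[14pt]
{\small Claude. Autonomous unpublished manuscript}
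\end{center}

\begin{abstract}
In Metric-Aware Principal Component Analysis (MAPCA), the spectrum obtained from
the metric $\Sig^\beta$ is a function of the eigenvalues
$\lambda_1\ge\dots\ge\lambda_p$ of the covariance matrix $\Sig$. The spectrum
$\mu_1\ge\dots\ge\mu_p$ obtained from the diagonal metric, which is that of the
correlation matrix, is not. We ask how concentrated it can be when only $\lambda$
is known, and prove that
\[
 \mu_1+\dots+\mu_k\;\le\;k+\min\Bigl\{\|c\|^2:\
 c_i\sqrt{\lambda_j}+c_j\sqrt{\lambda_i}\ge\sqrt{\lambda_i-\lambda_j}
 \ \text{ for all } i\le k<j\Bigr\}.
\]
For every spectrum and every $k$, some covariance matrix comes within
$\min\{2k-1,\,4\sqrt p+1\}$ of this bound. The largest possible share of
standardised variance in $k$ components is therefore determined to within
$O(p^{-1/2})$, uniformly in the spectrum. For spectra with two distinct values the
bound is attained.

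As consequences we find the exact range of each $\mu_k$ for a given dimension and
condition number. We also show that the mean of the first $k$ correlation
eigenvalues, divided by the mean of the others, is a lower bound on the condition
number in every system of units. The proof extracts a positive measure from the
non-real eigenvalues of a matrix pencil attached to an extremal covariance matrix.

\medskip
\noindent\textbf{Keywords:} Principal Component Analysis, correlation matrix,
diagonal metric, spectral bias, eigenvalue inequalities, condition number.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Principal Component Analysis (PCA) is usually run on either the covariance matrix
or the correlation matrix, and its result is usually summarised by the share of
variance in the first few components. The two shares can be very different. There
are covariance matrices on $100$ variables whose first component carries $2\%$ of
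the variance before standardisation and $34\%$ afterwards. Textbook accounts note
that the two spectra have no simple relationship \citep{jolliffe2002}.

The MAPCA framework of \citet{leznik2026a} makes this gap conspicuous. Along the
\emph{$\beta$-family} of metrics $M=\Sig^\beta$ the eigenvalues are
$\lambda_i^{1-\beta}$, so spectral bias is known exactly. The \emph{diagonal metric}
$M=D=\diag(\Sig)$ gives Invariant PCA (IPCA), whose invariance is studied further
in \citet{leznik2026b}. It lies off that curve, and its spectral bias is described
only by the remark that its condition number $\kappa_D$ tends to be near the
condition number $\kappa$ of $\Sig$. This suggests a question: \emph{given the PCA
spectrum, how much variance can the first $k$ IPCA components explain?}

Earlier results give partial information. The theorem of \citet{ostrowski1959}
implies $\lambda_j/\lambda_1\le\mu_j\le\lambda_j/\lambda_p$, and
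\citet{vandersluis1969} proved $\kappa_D\le p\kappa$. \citet{johnston2022} give
conditions on the spectrum that bound the factor width, and hence $\mu_1$, by an
integer. \citet{bhatia1989} give sharp norm bounds for the additive analogue
$\Sig-D$. \citet{heiny2022} compares the spectra of large random sample matrices,
and \citet{landy2026} studies how PCA responds to rescaling. We know of no earlier
sharp bound on $\mu_1+\dots+\mu_k$ in terms of a general covariance spectrum.

In this work we show that the answer is given by a quadratic programme, which we
call the \textbf{pairing bound}. It holds in every dimension, and it is attained
up to an error that is negligible compared with the total variance $p$. Its dual
describes the near-extremal matrices, in which each large eigenvalue is pooled
with a consecutive stretch of small ones. The main difficulty is that the leading
IPCA components need not span the same space as the leading PCA components. We
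must show that such misalignment never pushes the explained variance past the
bound.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:bound} defines the
pairing bound. Section~\ref{sec:main} proves that it is valid and sharp.
Section~\ref{sec:bias} derives consequences for spectral bias.
Section~\ref{sec:empirical} gives numerical examples, and
Section~\ref{sec:conclusion} lists open questions.

\section{Background and Notation}
\label{sec:background}

Let $\Sig$ be a real symmetric positive definite $p\times p$ matrix and let
$1\le k<p$. We use the following notation.

\begin{itemize}[leftmargin=2em,itemsep=2pt]
\item $\lambda_1\ge\dots\ge\lambda_p>0$ are the eigenvalues of $\Sig$, and
$\kappa=\lambda_1/\lambda_p$.
\item $D=\diag(\Sig)$, and $R=D^{-1/2}\Sig D^{-1/2}$ is the correlation matrix.
\item $\mu_1\ge\dots\ge\mu_p$ are the eigenvalues of $R$, equivalently of the IPCA
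problem $\Sig w=\mu Dw$. They sum to $p$, and $\kappa_D=\mu_1/\mu_p$.
\item $S_k(\Sig)=\mu_1+\dots+\mu_k$, and $V_k(\lambda)$ is the maximum of
$S_k(\Sig)$ over all $\Sig$ with spectrum $\lambda$.
\item $\Cp$ is the open upper half-plane, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.
\end{itemize}

The function $V_k$ is continuous. Matrices with a given spectrum form a connected
set, and diagonal ones have $S_k=k$. The possible values of $S_k$ therefore fill
the interval $[k,V_k(\lambda)]$.

We use four standard facts.

\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item $S_k(\Sig)$ is the maximum of $\tr(PR)$ over orthogonal projections $P$ of
rank $k$. Every spectrum is realised by a symmetric matrix with constant diagonal
\citep{horn2013}.
\item Let $\Theta(\zeta)$ be a holomorphic matrix function and $\theta_0$ a
semisimple eigenvalue of $\Theta(\zeta_0)$. The nearby eigenvalues are
$\theta_0+a(\zeta-\zeta_0)+o(\zeta-\zeta_0)$, where $a$ runs over the eigenvalues of
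$\Theta'(\zeta_0)$ compressed by the spectral projection of $\theta_0$. A simple
eigenvalue is holomorphic \citep[Chapter~II]{kato1976}.
\item Let $F:\Cp\to\Cp$ be holomorphic with $F(\zeta)=a+O(1/\zeta)$ at infinity,
$a\in\R$. Suppose $\im F\to0$ at every real point outside a compact interval. Then
$F(\zeta)=a+\int(s-\zeta)^{-1}d\sigma(s)$ for a finite positive measure $\sigma$ on
that interval \citep{donoghue1974}.
\item A continuous function that is subharmonic off a discrete set is subharmonic.
A subharmonic function on $\Cp$ that is bounded above, and has $\limsup\le0$ at
all but finitely many boundary points, is nonpositive
\citep[Section~3.6]{ransford1995}.
\end{enumerate}

\section{The Pairing Bound}
\label{sec:bound}

\begin{definition}[Pairing Bound]
\label{def:bound}
A vector $c\in[0,\infty)^p$ is \textbf{admissible} if
\begin{equation}
 c_i\sqrt{\lambda_j/\lambda_i}+c_j\;\ge\;\sqrt{1-\lambda_j/\lambda_i}
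 \qquad\text{for all } i\le k<j.
 \label{eq:adm}
\end{equation}
The pairing bound is $B_k(\lambda)=k+\min\{\|c\|^2: c\text{ admissible}\}$.
\end{definition}

The requirement $c\ge0$ does not affect the minimum, since taking absolute values
preserves~\eqref{eq:adm}. The choice $c_i=0$, $c_j=1$ shows that $B_k\le p$.

\begin{proposition}[Elementary Properties]
\label{prop:elementary}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $B_k$ is continuous in $\lambda$. It does not decrease when
$\lambda_1,\dots,\lambda_k$ are raised or $\lambda_{k+1},\dots,\lambda_p$ are lowered.
\item If $c$ is admissible and $I\subset\{1,\dots,p\}$ has $k$ elements, then some
rearrangement $c'$ of $c$ satisfies
\begin{equation}
 \Bigl(\frac{c'_i}{\sqrt{\lambda_i}}+\frac{c'_j}{\sqrt{\lambda_j}}\Bigr)^2
 \ge\frac1{\lambda_j}-\frac1{\lambda_i}\qquad(i\in I,\ j\notin I).
 \label{eq:subset}
\end{equation}
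\item For the first component,
\[
 B_1=1+\min_{t\ge0}\Bigl\{t^2+\sum_{j\ge2}
 \Bigl(\sqrt{1-\lambda_j/\lambda_1}-t\sqrt{\lambda_j/\lambda_1}\Bigr)_+^2\Bigr\}.
\]
\item Suppose $r$ eigenvalues equal $a$ and the other $p-r$ equal $b<a$. Put
$m=\min(k,r)$ and $n=p-\max(k,r)$. Then
\[
 B_k=k-m+\frac{m(m+n)\,a}{ma+nb}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $c_i,c_j\ge0$, the inequality $c_i\sqrt\rho+c_j\ge\sqrt{(1-\rho)_+}$ persists
when $\rho$ increases. This gives monotonicity. Minimisers are bounded, and adding
$\varepsilon$ to every coordinate makes them admissible for all nearby spectra.
This gives continuity.

For (ii), assign $c_a$ to the $a$-th smallest element of $I$, which is at least $a$.
Assign $c_{k+b}$ to the $b$-th smallest element of the complement, which is at most
$k+b$. Each ratio $\lambda_j/\lambda_i$ can only increase, so the constraints
persist. Dividing by $\sqrt{\lambda_j}$ and squaring gives~\eqref{eq:subset}.

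For (iii), fix $c_1=t$ and minimise over the other coordinates. In (iv), the only
non-trivial constraints join $m$ copies of $a$ to $n$ copies of $b$. By convexity
$c$ may be taken constant on each of these groups and zero elsewhere. The minimum
of $mx^2+ny^2$ subject to $x\sqrt{b/a}+y\ge\sqrt{1-b/a}$ is $mn(a-b)/(ma+nb)$.
\end{proof}

\section{Variance Concentration under the Diagonal Metric}
\label{sec:main}

\begin{theorem}[Sharp Concentration Bound]
\label{thm:main}
For every positive spectrum $\lambda$ and every $1\le k<p$,
\[
 B_k(\lambda)-\min\{2k-1,\;4\sqrt p+1\}\;\le\;V_k(\lambda)\;\le\;B_k(\lambda).
\]
\end{theorem}

Both $V_k$ and $B_k$ are continuous, so in the proof we may assume that the
eigenvalues $\lambda_l$ are distinct. Sections~\ref{sec:stationary}--\ref{sec:upper}
establish the upper bound and Section~\ref{sec:lower} the lower bound.

\subsection{Stationary Pairs}
\label{sec:stationary}

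\begin{definition}[Stationary Pair]
Let $P$ be an orthogonal projection of rank $k$ that commutes with $R$. Put
\[
 K=D^{1/2}PR\,D^{1/2},\qquad
 Y=\diag(PR)=\diag(y_1,\dots,y_p),\qquad
 H=D^{-1/2}(P-Y)D^{-1/2}.
\]
The pair $(\Sig,P)$ is \textbf{stationary} if $\Sig H=H\Sig$. It is
\textbf{regular} if $0<y_\alpha<1$ for every $\alpha$.
\end{definition}

The matrices $K$ and $\Sig-K$ are positive semidefinite, of ranks $k$ and $p-k$.
Thus $y_\alpha=K_{\alpha\alpha}/\Sig_{\alpha\alpha}\in[0,1]$; it is the communality
of variable $\alpha$. Direct multiplication gives
\begin{equation}
 K-\Sig Y=\Sig HD,\qquad \tr(\Sig^{-1}K)=k,\qquad \tr Y=\tr(PR).
 \label{eq:identities}
\end{equation}

\begin{proposition}[Structure of Maximisers]
\label{prop:stationary}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item If $S_k(\Sig)=V_k(\lambda)$ and $P$ projects onto $k$ leading eigenvectors of
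$R$, then $(\Sig,P)$ is stationary.
\item Let $E=\{\alpha:y_\alpha\in\{0,1\}\}$. Then $\ker H=\R^E$, and
$Pe_\alpha=y_\alpha e_\alpha$ for $\alpha\in E$. In particular, $H$ is invertible
for a regular pair. A stationary pair is block diagonal with respect to $E$ and
$E^c$, and its $E^c$ block is stationary and regular.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\Omega$ be skew-symmetric, and let $R_t$ be the correlation matrix of
$\Sig_t=e^{t\Omega}\Sig e^{-t\Omega}$. By (F1), $\tr(PR_t)$ is maximal at $t=0$.
There, with $\Delta=D^{-1}\diag(\dot\Sig)$,
\[
 \dot R=D^{-1/2}\dot\Sig D^{-1/2}-\tfrac12(\Delta R+R\Delta).
\]
Since $PR=RP$, we get $0=\tr(P\dot R)=\tr(H\dot\Sig)=\tr\bigl(\Omega(\Sig H-H\Sig)\bigr)$.
The commutator is skew-symmetric and $\Omega$ is arbitrary, so the commutator
vanishes.

(ii) If $y_\alpha=0$, the semidefinite matrix $RP$ annihilates $e_\alpha$, so
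$Pe_\alpha=0$. If $y_\alpha=1$, the same argument gives $(I-P)e_\alpha=0$. Hence
$\R^E\subset\ker(P-Y)$. Conversely, $Pv=Yv$ implies
$v^\top Yv=\|Pv\|^2=v^\top Y^2v$, so $v\in\R^E$. As $D$ is diagonal,
$\ker H=\R^E$. If $\Sig$ commutes with $H$, it preserves this subspace. Then
$\Sig,R,P,K$ and $H$ are all block diagonal.
\end{proof}

\subsection{A Jensen Inequality for Several Branches}

If $\int(s-\zeta)^{-1}d\pi(s)=-m/\zeta-mb/\zeta^2+\cdots$, then $\pi$ has mass $m$ and
mean $b$, and Jensen's inequality applies. We need a version in which the
transform is a sum of branches that may be permuted by analytic continuation.

\begin{lemma}[Branchwise Jensen Inequality]
\label{lem:jensen}
Let $\gamma_1(\zeta),\dots,\gamma_n(\zeta)$ be the roots of a monic polynomial whose
coefficients are holomorphic on $\Cp$. Assume the following.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $\sum_l\gamma_l(\zeta)=\int(s-\zeta)^{-1}d\pi(s)$ for a finite positive measure
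$\pi$ with compact support.
\item At infinity, $\gamma_l(\zeta)=-m_l/\zeta-m_lb_l/\zeta^2+O(\zeta^{-3})$ with
$m_l>0$ and $b_l\in\R$.
\item The function $e(\zeta)=\sum_l\bigl[(\im\gamma_l)_-+|\gamma_l|\im\zeta\bigr]$ is
bounded on bounded subsets of $\Cp$, and tends to $0$ at all but finitely many real
points.
\end{enumerate}
Then $\sum_lm_l\,\Phi(b_l)\le\int\Phi\,d\pi$ whenever $\Phi$ is a maximum of finitely
many affine functions.
\end{lemma}

\begin{proof}
By (a) and (b), equality holds for affine $\Phi$. It remains to treat
$\Phi(s)=(s-t)_+$ for $t\in\R$. Define
\[
 u(\zeta)=\sum_l\bigl(\im[(\zeta-t)\gamma_l(\zeta)]\bigr)_+,\qquad
 v(\zeta)=\im\int\frac{(s-t)_+}{s-\zeta}\,d\pi(s).
\]
The roots are locally holomorphic off a discrete set and $u$ is continuous, so $u$
is subharmonic by (F4). The function $v$ is harmonic.

Write $\zeta=x+\mathrm i\varepsilon$. Then
$\im[(\zeta-t)\gamma]=(x-t)\im\gamma+\varepsilon\re\gamma$, and therefore
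\[
 u(\zeta)\le(x-t)_+\sum_l\im\gamma_l+(1+|x-t|)\,e(\zeta).
\]
Using (a) and $|(x-t)_+-(s-t)_+|\le|s-x|$, we obtain
\[
 u(\zeta)-v(\zeta)\le(1+|x-t|)\,e(\zeta)
 +\int\frac{|s-x|\,\varepsilon}{(s-x)^2+\varepsilon^2}\,d\pi(s).
\]
The integrand is at most $1/2$. At a real point where $e\to0$, the measure $\pi$ has
no atom, by (a). The integral then tends to $0$ by dominated convergence. Both $u$
and $v$ tend to $0$ at infinity. Hence $u-v$ is bounded above, and (F4) gives $u\le v$.

Finally, as $\varepsilon\to\infty$, we have
$\varepsilon\,u(\mathrm i\varepsilon)\to\sum_lm_l(b_l-t)_+$ and
$\varepsilon\,v(\mathrm i\varepsilon)\to\int(s-t)_+\,d\pi$.
\end{proof}

\subsection{The Upper Bound}
\label{sec:upper}

The next proposition is the key step. The idea of building a positive measure from
the non-real eigenvalues of a symmetric pencil comes from the tracial joint
spectral measures of \citet{heinavaara2025}. No result of that paper is used.

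\begin{proposition}[Pairing Measure]
\label{prop:measure}
Let $(\Sig,P)$ be stationary and regular, and let $\Sig$ have distinct eigenvalues.
There are real numbers $\delta_l$ with $\sum_l\delta_l=k-\tr Y$, a set $I$ of $k$
indices, and a finite positive measure $\sigma$ with compact support in $(0,1)$ such
that
\begin{equation}
 \sum_{i\in I}\lambda_i\,\Phi(1-\delta_i)\le\int\frac{\Phi(s)}{1-s}\,d\sigma(s),
 \qquad
 \sum_{j\notin I}\lambda_j\,\Psi(-\delta_j)\le\int\frac{\Psi(s)}{s}\,d\sigma(s)
 \label{eq:order}
\end{equation}
whenever $\Phi$ and $\Psi$ are maxima of finitely many affine functions.
\end{proposition}

\begin{proof}
For $\zeta\notin\{y_1,\dots,y_p\}$ define
\[
 \Theta(\zeta)=(Y-\zeta)^{-1}(K-\zeta\Sig)=\Sig+(Y-\zeta)^{-1}(K-Y\Sig).
\]
The diagonal of $K-Y\Sig$ is zero, so $\tr\Theta(\zeta)=\tr\Sig$. Also,
$\|\Theta(\zeta)\|\im\zeta$ is bounded on bounded subsets of $\Cp$. Let
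$J=[\min_\alpha y_\alpha,\max_\alpha y_\alpha]\subset(0,1)$. For real $\zeta\notin J$
the matrix $Y-\zeta$ is definite, so $\Theta(\zeta)$ has real spectrum.

\smallskip
\textbf{Step 1: no real eigenvalues for $\zeta\in\Cp$.}
Suppose $\Theta(\zeta)v=\theta v$ with $\theta$ real and $v\ne0$. Put
$u=(Y-\zeta)v$. By~\eqref{eq:identities},
\[
 (\Sig-\theta)u+\Sig HDv=0.
\]
Thus $Dv=-Tu$, where $T=(\Sig H)^{-1}(\Sig-\theta)$. By stationarity, $T$ is real
symmetric. Hence $v^*D(Y-\zeta)v=(Dv)^*u=-u^*Tu$ is real. But its imaginary part is
$-(\im\zeta)\,v^*Dv\ne0$, a contradiction.

On $\Cp$ the eigenvalues therefore split into an \emph{upper} group, with
$\im\theta>0$, and a \emph{lower} group. Each group has constant size, and consists
of the roots of a monic polynomial with holomorphic coefficients.

\smallskip
\textbf{Step 2: the points $1$ and $0$.}
The matrix $\Theta(1)=(I-Y)^{-1}(\Sig-K)$ has a semisimple zero eigenvalue of
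multiplicity $k$. Let the columns of $N$ be a basis of $\ker(\Sig-K)$. We have
$\Theta'(\zeta)=(Y-\zeta)^{-1}(\Theta(\zeta)-\Sig)$. By (F2), the $k$ small
eigenvalues near $\zeta=1$ are $a(\zeta-1)+o(\zeta-1)$, where $a$ runs over the
eigenvalues of
\[
 \bigl(N^\top(I-Y)N\bigr)^{-1}N^\top\Sig N .
\]
These are positive. So the small eigenvalues are upper at $1+\mathrm i\varepsilon$ for
small $\varepsilon$, and by Step~1 throughout a small half-disc about $1$.

In the same way, $\Theta(0)=Y^{-1}K$ has a semisimple zero eigenvalue of multiplicity
$p-k$. With $N$ now spanning $\ker K$, the slopes are the eigenvalues of
$-(N^\top YN)^{-1}N^\top\Sig N$. These are negative, so the $p-k$ small eigenvalues
near $0$ are lower.

The groups thus have sizes exactly $k$ and $p-k$. Every upper eigenvalue is
$O(|1-\zeta|)$ near $1$, and every lower eigenvalue is $O(|\zeta|)$ near $0$.

\smallskip
\textbf{Step 3: infinity.}
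Let $v_l$ be the unit eigenvectors of $\Sig$, and put
$\delta_l=v_l^\top(\Sig^{-1}K-Y)v_l$. By~\eqref{eq:identities},
$\sum_l\delta_l=k-\tr Y$. Since
$\Theta(\zeta)=\Sig-(K-Y\Sig)/\zeta+O(\zeta^{-2})$, fact (F2) gives holomorphic
eigenvalues
\[
 \theta_l(\zeta)=\lambda_l\,(1-\delta_l/\zeta)+O(\zeta^{-2})
\]
near infinity. Let $I$ index the $k$ of them that are upper.

\smallskip
\textbf{Step 4: the measure.}
Let $F(\zeta)$ be the sum of the upper eigenvalues. By (F3),
\[
 F(\zeta)=\sum_{i\in I}\lambda_i+\int\frac{d\sigma(s)}{s-\zeta}
\]
for a finite positive measure $\sigma$ on $J$. The lower eigenvalues sum to
$\tr\Sig-F(\zeta)$. Step~2 gives $F(1)=0$ and $F(0)=\tr\Sig$. Subtracting these values,
\begin{equation}
 \sum_{\text{upper}}\frac{\theta}{1-\zeta}=\int\frac{1}{s-\zeta}\,\frac{d\sigma(s)}{1-s},
 \qquad
 \sum_{\text{lower}}\frac{-\theta}{\zeta}=\int\frac{1}{s-\zeta}\,\frac{d\sigma(s)}{s}.
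 \label{eq:transforms}
\end{equation}

\smallskip
\textbf{Step 5: convex order.}
Apply Lemma~\ref{lem:jensen} to $\gamma=\theta/(1-\zeta)$, with $\theta$ upper.
Condition (a) is~\eqref{eq:transforms}. Step~3 gives (b) with $m_i=\lambda_i$ and
$b_i=1-\delta_i$.

For (c), note that $\gamma$ is bounded near $1$ by Step~2, and is locally bounded away
from the points $y_\alpha$. Near those points $|\gamma|\im\zeta$ is bounded. When
$\re\zeta<1$, the inequality $\im\theta>0$ gives
\[
 (\im\gamma)_-\le|\theta|\,\frac{\im\zeta}{|1-\zeta|^2}.
\]
At real points greater than $1$ we have $\im\gamma\to0$, because the spectrum there
is real. So (c) holds, with exceptional points $y_1,\dots,y_p$ and $1$. This proves
the first inequality in~\eqref{eq:order}.

For the second, apply the lemma to $\gamma=-\theta/\zeta$, with $\theta$ lower. Now
$m_j=\lambda_j$ and $b_j=-\delta_j$. These branches are bounded near $0$, they satisfy
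$(\im\gamma)_-\le|\theta|\im\zeta/|\zeta|^2$ when $\re\zeta>0$, and $\im\gamma\to0$ at
negative real points. Condition (c) follows as before.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $c$ be admissible. Take a maximiser $(\Sig,P)$ as in
Proposition~\ref{prop:stationary}, so that $V_k=\tr Y$.

Suppose first that the pair is regular. Take $I$, $\delta$ and $\sigma$ from
Proposition~\ref{prop:measure}, and rearrange $c$ so that~\eqref{eq:subset} holds. Put
\[
 \Phi(s)=\max_{i\in I}\frac{s-1-c_i^2}{\lambda_i},\qquad
 \Psi(s)=\max_{j\notin I}\frac{s-c_j^2}{\lambda_j}.
\]
For $0<s<1$, the Cauchy--Schwarz inequality and~\eqref{eq:subset} give
\[
 \frac{\Phi(s)}{1-s}+\frac{\Psi(s)}{s}
 =\max_{i\in I,\;j\notin I}\Bigl[\frac1{\lambda_j}-\frac1{\lambda_i}
 -\frac{c_i^2}{\lambda_i(1-s)}-\frac{c_j^2}{\lambda_js}\Bigr]\le0.
\]
On the other hand, $\lambda_i\Phi(1-\delta_i)\ge-\delta_i-c_i^2$ and
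$\lambda_j\Psi(-\delta_j)\ge-\delta_j-c_j^2$. Adding the two inequalities
in~\eqref{eq:order} yields
\[
 \tr Y-k-\|c\|^2=-\sum_l(\delta_l+c_l^2)\le0 .
\]

In general, split the pair as in Proposition~\ref{prop:stationary}(ii). On the $E$
block $P=Y$, so this block contributes nothing to $\tr Y-k=\tr(Y-P)$. If $E^c$ is
empty we are done. Otherwise, apply Proposition~\ref{prop:measure} to the $E^c$ block,
on which $P$ has some rank $k'$. Enlarge the resulting index set to size $k$ by adding
$k-k'$ eigenvalues of the $E$ block, and rearrange $c$ for this enlarged set. The
argument above, applied to the $E^c$ block, again gives $\tr Y-k\le\|c\|^2$.
\end{proof}

\subsection{Sharpness}
\label{sec:lower}

\begin{lemma}[One Leading Eigenvalue]
\label{lem:one}
Let $a,b_1,\dots,b_n>0$ and $y_1,\dots,y_n\in(0,1)$ satisfy
$\sum_jb_jy_j/(1-y_j)\le a$. Then some covariance matrix with eigenvalues
$a,b_1,\dots,b_n$ has $\mu_1\ge\sum_jy_j$.
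\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Otherwise put $t=\sum_jy_j$, $\omega_j=y_j/(1-y_j)$ and
$\omega_{n+1}=0$. Let $x_j=\sqrt{\omega_j/t}$ and $\Omega=\diag(\omega)-xx^\top$.

Since $\sum_jx_j^2/(\omega_j+1)=1$, the matrix $\Omega$ has the eigenvalue $-1$. By
interlacing, this is its smallest eigenvalue, and the others can be labelled
$\eta_1,\dots,\eta_n$ with $\eta_j\le\omega_j$. Let $\Sig$ have the same eigenvectors as
$\Omega$, with $a$ in place of $-1$ and $b_j$ in place of $\eta_j$. Then
\[
 t\,x^\top Dx-x^\top\Sig x=\tr(\Sig\Omega)\le\sum_jb_j\omega_j-a\le0,
\]
so $\mu_1\ge t$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Throughout, $i$ denotes an index at most $k$ and $j$ an index greater than $k$.

\smallskip
\textbf{Step 1: the dual solution.}
Put $z_l=c_l/\sqrt{\lambda_l}$ and $g_{ij}=\sqrt{1/\lambda_j-1/\lambda_i}$. The
programme minimises $\sum_l\lambda_lz_l^2$ subject to $z_i+z_j\ge g_{ij}$. At the
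minimum there are multipliers $f_{ij}\ge0$ with
\[
 \lambda_iz_i=\sum_jf_{ij},\qquad \lambda_jz_j=\sum_if_{ij},\qquad
 f_{ij}>0\ \Longrightarrow\ z_i+z_j=g_{ij}.
\]
Call a pair $(i,j)$ \emph{active} if $f_{ij}>0$, and an index active if it lies in an
active pair. For active pairs put
\[
 u_{ij}=\frac{f_{ij}}{\lambda_iz_i},\qquad
 v_{ij}=\frac{f_{ij}}{\lambda_jz_j},\qquad
 y_{ij}=\frac{z_j}{z_i+z_j}\in(0,1).
\]
Then $\sum_ju_{ij}=1$ for active $i$, $\sum_iv_{ij}=1$ for active $j$, and
\begin{equation}
 \lambda_iu_{ij}(1-y_{ij})=\lambda_jv_{ij}y_{ij}=f_{ij}/g_{ij}.
 \label{eq:balance}
\end{equation}
It follows that $(u_{ij}+v_{ij})y_{ij}=u_{ij}+f_{ij}g_{ij}$. Also
$\sum f_{ij}g_{ij}=\sum_l\lambda_lz_l^2$. If $k_0$ is the number of inactive indices
$i$, we conclude that
\begin{equation}
 B_k=k_0+\sum_{\text{active}}(u_{ij}+v_{ij})\,y_{ij}.
 \label{eq:plan}
\end{equation}

\smallskip
\textbf{Step 2: active pairs form a chain.}
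Let $(i,j)$ and $(i',j')$ be active with $i<i'$. The constraints give
$g_{ij}+g_{i'j'}\ge g_{ij'}+g_{i'j}$. If $j>j'$, strict concavity of the square root
gives the strict reverse inequality. Hence $j\le j'$.

Moreover $z_i\ge g_{ij'}-z_{j'}\ge g_{i'j'}-z_{j'}=z_{i'}$. Similarly, $z_j$ is
non-decreasing over active $j$. Thus $y_{ij}$ is non-decreasing along the chain.

\smallskip
\textbf{Step 3: cutting the chain.}
Give each active $i$ the mass $\sum_j(u_{ij}+v_{ij})$. The total mass is at most $p$.
Fix $q\ge0$ and scan the active $i$ in order, starting a new \emph{run} whenever adding
the next index would take the current run above mass $q$. A run with several indices
then has mass at most $q$, and any two consecutive runs together have mass greater
than $q$. The number $n$ of runs satisfies $n\le k$, and $n\le2p/q+1$ if $q>0$.

Call $j$ \emph{shared} if it is paired with indices in two different runs. By Step~2,
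each boundary between runs is straddled by at most one $j$. So at most $n-1$ indices
are shared.

We build a block diagonal $\Sig$. Each run gives one block, whose eigenvalues are
those of the run and of its unshared partners. Every remaining eigenvalue forms a
$1\times1$ block. The inactive indices $i$ then supply $k_0$ correlation eigenvalues
equal to $1$.

\smallskip
\textbf{Step 4: the blocks.}
Fix a run. Let $m$ be its mass and $W$ its contribution to the sum
in~\eqref{eq:plan}. Let $s$ be the sum of its $v_{ij}$ over shared $j$.

If the run is a single index $i$, its unshared partners have $v_{ij}=1$.
By~\eqref{eq:balance}, they satisfy $\sum_j\lambda_jy_{ij}/(1-y_{ij})\le\lambda_i$.
Lemma~\ref{lem:one} gives a block whose largest correlation eigenvalue is at least
$W-1-s$.

If the run has $r\ge2$ indices, choose a block with constant diagonal, by (F1). The
block has size $m-s$. Its $r$ largest correlation eigenvalues sum to at least
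$(m-s)A/(A+A')$, where $A=\sum\lambda_iu_{ij}$ and $A'=\sum\lambda_jv_{ij}$, with both
sums over the active pairs of the run. By~\eqref{eq:balance}, $A/(A+A')$ is a weighted
mean of the $y_{ij}$ in the run. The sum is therefore at least
\[
 (m-s)\,y_{\min}\ge W-s-q\,(y_{\max}-y_{\min}).
\]

Over all runs, the numbers $s$ sum to at most $n-1$. The ranges $y_{\max}-y_{\min}$ sum
to at most $1$, by Step~2. We have selected $k$ eigenvalues of $R$ in total, so
\[
 S_k(\Sig)\ge B_k-(2n-1)-q .
\]
Taking $q=0$ gives the error $2k-1$, and taking $q=2\sqrt p$ gives $4\sqrt p+1$.
\end{proof}

\begin{corollary}[Exact Cases]
\label{cor:exact}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item If $\lambda$ takes two distinct values, then $V_k(\lambda)=B_k(\lambda)$.
\item For any $\lambda$, let $\lambda^{(N)}$ repeat each eigenvalue $N$ times. Then
$V_{Nk}(\lambda^{(N)})/N\to B_k(\lambda)$ as $N\to\infty$.
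\end{enumerate}
\end{corollary}

\begin{proof}
For (i), use the notation of Proposition~\ref{prop:elementary}(iv). Place $m$ copies of
$a$ and $n$ copies of $b$ in a block with constant diagonal, and leave the other
eigenvalues as $1\times1$ blocks. This gives $S_k\ge B_k$.

For (ii), averaging an admissible vector over the copies shows that
$B_{Nk}(\lambda^{(N)})=NB_k(\lambda)$. The error in Theorem~\ref{thm:main} is $O(\sqrt N)$.
\end{proof}

\begin{remark}[Reading the dual solution]
In~\eqref{eq:plan}, each active pair pools a fraction $u_{ij}$ of a large eigenvalue with
a fraction $v_{ij}$ of a small one. The result behaves like $u_{ij}+v_{ij}$ variables of
communality $y_{ij}$. Pairwise pooling of this kind also appears in optimal information
disclosure \citep{rayo2010}. The upper bound says that no covariance matrix does better
than the best fractional pooling.
\end{remark}

\section{Connections to Spectral Bias}
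\label{sec:bias}

\subsection{Bounds from the Condition Number}

\begin{corollary}[Exact Range of Each IPCA Eigenvalue]
\label{cor:kappa}
If $\Sig$ has condition number at most $\kappa$, then for $1\le k\le p$,
\[
 S_k(\Sig)\le\frac{pk\kappa}{k\kappa+p-k},\qquad
 \frac{p}{(k-1)\kappa+p-k+1}\le\mu_k\le\frac{p\kappa}{k\kappa+p-k}.
\]
Each of these bounds is attained for every $p$, $k$ and $\kappa$.
\end{corollary}

\begin{proof}
The first bound is trivial for $k=p$ or $\kappa=1$. Otherwise, raise the first $k$
eigenvalues to $\kappa\lambda_p$ and lower the others to $\lambda_p$. Then apply
Theorem~\ref{thm:main} and Proposition~\ref{prop:elementary}(i),(iv). The other two bounds
follow from $(p-S_{k-1})/(p-k+1)\le\mu_k\le S_k/k$, with $S_0=0$. Equality holds for a
matrix with constant diagonal that has $k$ eigenvalues $\kappa$ (or $k-1$, for the lower
bound) and all others equal to $1$.
\end{proof}

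In particular,
\[
 \kappa_D\le\kappa\,\frac{(p-1)\kappa+1}{\kappa+p-1}\le\min\{\kappa^2,\,(p-1)\kappa\}.
\]
This refines the bounds $\kappa^2$ and $p\kappa$ that follow from \citet{ostrowski1959}
and \citet{vandersluis1969}.

\begin{corollary}[Bias That No Choice of Units Removes]
\label{cor:units}
For every positive diagonal matrix $C$ and every $1\le k<p$, the condition number of
$C\Sig C$ is at least
\[
 \frac{(\mu_1+\dots+\mu_k)/k}{(\mu_{k+1}+\dots+\mu_p)/(p-k)} .
\]
\end{corollary}

\begin{proof}
The matrices $\Sig$ and $C\Sig C$ have the same correlation matrix. Apply the first bound
of Corollary~\ref{cor:kappa} to $C\Sig C$ and solve for $\kappa$.
\end{proof}

For $p=2$ this says that standardisation is the best rescaling, a case of the theorem of
\citet{forsythe1955}.

\subsection{Other Admissible Vectors}

Any admissible vector certifies a bound, and two choices have useful interpretations.

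\begin{remark}[Collapse and the metric $\Sig^{1/2}$]
For $t\ge0$, the vector with $c_i=t\sqrt{\lambda_i}$ and $c_j=|1-t\sqrt{\lambda_j}|$ is
admissible. Optimising over $t$ gives
\[
 \mu_{k+1}+\dots+\mu_p\;\ge\;
 \frac{\bigl(\sqrt{\lambda_{k+1}}+\dots+\sqrt{\lambda_p}\bigr)^2}{\tr\Sig}.
\]
The numbers $\sqrt{\lambda_j}$ are the MAPCA eigenvalues at $\beta=1/2$. Their tail thus
limits how far per-feature standardisation can push a representation towards
dimensional collapse.
\end{remark}

\begin{remark}[The off-diagonal part]
Let $A$ be symmetric with eigenvalues $a_1\ge\dots\ge a_p$. Let $z\ge0$ satisfy
$z_i+z_j\ge\sqrt{a_i-a_j}$ for $i\le k<j$. For $\Sig=I+\varepsilon A$, the vector
$c_l=z_l\sqrt{\varepsilon\lambda_l}/\lambda_p$ is admissible, and
$R=I+\varepsilon(A-\diag A)+O(\varepsilon^2)$. Letting $\varepsilon\to0$ shows that the
$k$ largest eigenvalues of $A-\diag A$ sum to at most $\|z\|^2$.

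For $k=1$ this gives the bound $(1-1/p)(a_1-a_p)$. That recovers the symmetric case of
the operator norm inequality $\|A-\diag A\|\le2(1-1/p)\|A\|$ of \citet{bhatia1989}.
\end{remark}

\section{Empirical Illustration}
\label{sec:empirical}

\subsection{The Army Cadets Dataset}

For the three army cadet measurements, \citet{leznik2026a} reports $\kappa=65.65$ in
metric units and the IPCA eigenvalues $(1.911,\,1.058,\,0.031)$.
Table~\ref{tab:cadets} compares these with Corollary~\ref{cor:kappa}.

\begin{table}[H]
\centering
\caption{Possible and reported IPCA eigenvalues for $p=3$ and $\kappa=65.65$.}
\label{tab:cadets}
\begin{tabular}{cccc}
\toprule
 & Smallest possible & Reported & Largest possible\\
\midrule
$\mu_1$ & 1.000 & 1.911 & 2.911\\
$\mu_2$ & 0.044 & 1.058 & 1.489\\
$\mu_3$ & 0.023 & 0.031 & 1.000\\
\bottomrule
\end{tabular}
\end{table}

Corollary~\ref{cor:units} with $k=2$ shows that no choice of units brings the condition
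number below $47$, even allowing for rounding in $\mu_3$. The inequalities of Ostrowski
and van der Sluis give lower bounds of about $32$ and $21$. Since $\kappa_D\approx62$,
standardisation is within a factor $1.3$ of the best rescaling for these data.

\subsection{Synthetic Spectra}

\noindent\textbf{Three distinct eigenvalues.}
Let $\lambda=(25,16,9)$ and $k=1$. The optimal vector is $c=(60,27,64)/125$, which gives
$B_1=1.5392$. A matrix with constant diagonal has $\mu_1=1.5$. Hence
$1.5\le V_1\le1.5392$. The condition number alone gives $1.75$, and Ostrowski's
inequality gives $2.78$.

\medskip
\noindent\textbf{A wide gap.}
Let $p=100$, with fifty eigenvalues equal to $1$ and fifty equal to $0.01$. Ostrowski's
upper bound on $\mu_1$ is then the trivial value $100$. Table~\ref{tab:gap} lists the
exact maxima from Corollary~\ref{cor:exact}(i).

\begin{table}[H]
\centering
\caption{Share of variance in the first $k$ components for the two-level spectrum.}
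\label{tab:gap}
\begin{tabular}{ccc}
\toprule
$k$ & Standard PCA & Largest possible under IPCA\\
\midrule
1  & 2.0\%  & 34.0\%\\
5  & 9.9\%  & 50.0\%\\
10 & 19.8\% & 57.1\%\\
25 & 49.5\% & 73.5\%\\
50 & 99.0\% & 99.0\%\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

The covariance spectrum does not determine the IPCA spectrum, but it does limit how
concentrated that spectrum can be. Theorem~\ref{thm:main} identifies the limit as the
value of a quadratic programme. The value is exact for two-level spectra and in the
limit of repeated spectra. For every spectrum it determines the largest possible share of
explained variance to within $(4\sqrt p+1)/p$.

Three questions remain. First, we have not found $V_k(\lambda)$ exactly for a general
spectrum, and we do not know whether $B_k-V_k$ is bounded by an absolute constant.
Second, the near-extremal matrices depend on $k$, so the joint range of
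$(\mu_1,\dots,\mu_p)$ is still open. Third, it is natural to ask whether fractional pooling
is also extremal for $\sum_jf(\mu_j)$ for every convex function $f$.

\end{document}
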